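\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\vol}{\operatorname{vol}}

\title{Does the curved Tweedie covariance need Laplace's method?\\
A proof by one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model can be probed by adding noise to a fixed point and
recording the part of that noise which the denoiser fails to predict.
Ribas and Oliveras Tous showed that, for an optimal denoiser and data on a
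compact manifold, the covariance of this residual is the squared
differential of the nearest-point projection, up to $O(\sigma_t^2)$.  Their
proof rests on a Laplace expansion whose remainder has to be controlled,
together with its derivative, uniformly over base points.

We prove the theorem without evaluating or expanding any Laplace integral.
A clean point is the projection of a nearby observation, once that
observation is shifted by the tangential part of their difference.  This
identity gives the differential of the projection, and one integration by
parts turns it into an expansion of the denoiser.  The only estimate needed
is a bound on a third moment.  The proof uses a $C^2$ density in place of a
$C^3$ one, and holds uniformly in the distance of the probe from the
manifold, up to any radius below the reach.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A denoiser trained on data near a manifold can identify noise that points
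away from the manifold, but not noise that points along it.
\citet{ribas2026} build an uncertainty map on this fact: they corrupt one
point many times and measure the spread of the residual between the injected
and the predicted noise.  Their Theorem~5 (``Curved case'') identifies the
covariance of that residual.  At distance $h$ from the manifold its leading
tangent eigenvalues are $(1+h\kappa_i)^{-2}$, where the $\kappa_i$ are
principal curvatures, and the error is of the order of the noise variance.

The existing proof reaches the denoiser through the noisy density.  It
expands that density in a chart centred at the projection of the
observation, evaluates a Gaussian integral, and differentiates the logarithm
of the result.  The chart moves with the observation, so the remainder must
be small in $C^1$ and not only in value.  The expansion is also local, so
large draws of the noise require a separate argument.

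We avoid the noisy density in two stages.  First, we write each clean point
$x$ near the observation $y$ exactly as
\[
  x=\pi(y+g),\qquad g=\text{the part of $x-y$ tangent to the manifold at $x$},
\]
where $\pi$ is the nearest-point projection.  Second, we average this
identity over the posterior.  Since $g$ is $-\sigma^2$ times the gradient of
the log-likelihood along the manifold, the divergence theorem exchanges a
factor $g$ for a factor $\sigma^2$.  What remains is the Taylor polynomial
of $\pi$, plus a constant that a covariance ignores, plus a cubic error.
Sec.~\ref{sec:statement} states the theorem and Sec.~\ref{sec:proof}
contains the whole proof.

\section{Related work and the remaining gap}
\label{sec:related}

\paragraph{Laplace expansions of the denoiser.}
Besides Lemma~6 of \citet{ribas2026}, several results compare the denoiser
with $\pi$ at noise level $\sigma$.  \citet{kharitenko2025} bound the
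difference and its Jacobian by $O(\sigma|\log\sigma|^3)$, and
\citet{huang2026} use a Laplace approximation with uniform control of first
derivatives.  On $C^4$ manifolds, \citet{liu2026} obtain error $O(\sigma^2)$
for the denoiser in a tube and for its Jacobian on the manifold.
\citet[Thm.~3.5]{chen2026} obtain the Jacobian to that order throughout a
tube, for the uniform law on a $C^6$ manifold.  Under those stronger
hypotheses their estimate offers another route to the covariance, but it too
comes from differentiating an expansion of the density.  All of these
arguments expand a Gaussian integral over the manifold, and we use none of
them.

\paragraph{Geometry and posterior concentration.}
The formula for $\D\pi$ is classical; see \citet[Thm.~C]{leobacher2021}.  We
rederive it because it follows at once from the identity above.  That
positive reach confines the posterior to the scale of the noise is also
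known, and is used by \citet{roheda2026}; see also \citet{zhang2026}.  Our
Lemma~\ref{lem:moment} is an estimate of this kind.  Concentration alone
locates the denoiser to within $O(\sigma)$, whereas the theorem needs it to
within $O(\sigma^3)$.

\paragraph{Integration by parts.}
Integrating by parts against a density is the device of \citet{stein1981}.
It has been used to expand posteriors by \citet{weng2010}, to compare a
posterior mean with the mode by \citet[App.~D]{hansen2026}, and with a smooth
cutoff by \citet{rosa2026}.  Expanding in powers of the score before taking
expectations is familiar from bias calculations for maximum likelihood
\citep{cox1968}.  What we add is the observation that on a manifold the
projection itself inverts the score of the likelihood, so that one
integration by parts suffices and no coordinates are needed.  We have not
seen this argument elsewhere.  The opening reduction and the closing parity
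argument, Steps~1 and~5 below, follow \citet{ribas2026}.

\section{Diagnosis: what does the theorem need?}
\label{sec:statement}

\paragraph{The object.}
Let $X_0$ take values in a manifold $\M\subset\R^N$, let
$\xi\sim\mathcal N(0,I_N)$ be independent of it, and set
$X_t=\sqrt{\bar\alpha_t}\,X_0+\sigma_t\xi$ with $\sigma_t^2=1-\bar\alpha_t$.
For a noise predictor $\epsilon_\theta$ and a fixed probe point $x^\ast$,
define
\[
  r:=\xi-\epsilon_\theta\bigl(\sqrt{\bar\alpha_t}\,x^\ast+\sigma_t\xi,\;t\bigr),
  \qquad C_t(x^\ast):=\Cov_\xi(r).
\]

\paragraph{Hypotheses.}
These are the four hypotheses of \citet{ribas2026}, except that they ask for
a $C^3$ density.
\begin{enumerate}[label=(H\arabic*),leftmargin=2.8em]
\item $\M$ is a compact embedded $C^4$ submanifold of dimension $d$, with no
  boundary and with reach $\tau>0$.  Its nearest-point projection is $\pi$.
\item $X_0$ has a $C^2$ density $\varphi$ with respect to volume on $\M$, and
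  $\varphi(m^\ast)>0$ at $m^\ast:=\pi(x^\ast)$.
\item $x^\ast=m^\ast+h\nu$, where $\nu$ is a unit normal at $m^\ast$ and
  $|h|\le\varrho<\tau$.
\item $\epsilon_\theta(\cdot,t)=\E[\xi\mid X_t=\cdot\,]$.
\end{enumerate}
Let $P_T$ be the orthogonal projector onto $T:=T_{m^\ast}\M$.  The
Weingarten map is the symmetric operator $W_\nu u:=P_T\,\D_u\tilde\nu$ on
$T$, where $\tilde\nu$ is any normal field extending $\nu$.  Its eigenvalues
are the principal curvatures $\kappa_1,\dots,\kappa_d$.

\begin{theorem}[Curved case; \citealp{ribas2026}]
\label{thm:main}
Under (H1)--(H4),
\begin{equation}
  \D\pi(x^\ast)=(I+hW_\nu)^{-1}P_T,
  \label{eq:dpi}
\end{equation}
and for $0<\sigma_t^2\le\frac12$,
\begin{equation}
  C_t(x^\ast)=\D\pi(x^\ast)\,\D\pi(x^\ast)^{\!\top}+O(\sigma_t^2)
             =(I+hW_\nu)^{-2}P_T+O(\sigma_t^2).
  \label{eq:main}
\end{equation}
The leading term has eigenvalues $(1+h\kappa_i)^{-2}$ on $T$.  The implied
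constant depends only on $\M\subset\R^N$, $\varphi$, $\varrho$ and a
positive lower bound for $\varphi(m^\ast)$.
\end{theorem}

\noindent
Because the constant does not depend on $h$, this includes the regime
$\sigma_t\to0$, $h=O(\sigma_t)$ of the original statement.  Below,
$O(\cdot)$ and $\lesssim$ hide constants with the same dependence.

\paragraph{What is taken as known.}
We use three standard facts about a manifold satisfying (H1).
\begin{itemize}[leftmargin=2.8em]
\item[(T)] \emph{Tubular neighbourhood.}  If $x\in\M$ and $v$ is normal at
  $x$ with $|v|<\tau$, then $\pi(x+v)=x$ \citep[Thm.~4.8(12)]{federer1959}.
  The map $\pi$ is $C^3$ on the open tube of radius $\tau$
  \citep[Thm.~2]{leobacher2021}.
\item[(V)] \emph{Volume of balls.}  A Euclidean ball of radius $a$ centred on
  $\M$ meets $\M$ in volume $\lesssim a^d$, and in volume $\gtrsim a^d$ if
  $a\le1$.
\item[(D)] \emph{Divergence theorem.}  $\int_\M\dv F\,d\vol=0$ for every
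  $C^1$ tangent vector field $F$.
\end{itemize}

\section{Response: one identity and one integration by parts}
\label{sec:proof}

\paragraph{Step 1: pass to the posterior mean.}
Put $\sigma:=\sigma_t/\sqrt{\bar\alpha_t}$, so that
$\sigma^2\le2\sigma_t^2\le1$.  Given $X_0+\sigma\xi=y$, the clean point has
density on $\M$ proportional to $\varphi(x)\,e^{-|x-y|^2/2\sigma^2}$.  Write
$\E_y$ for the average over $x$ under this law.  By (H4),
$\epsilon_\theta(\sqrt{\bar\alpha_t}\,y,t)=(y-\E_y[x])/\sigma$, and so
\begin{equation}
  r=\frac{\E_y[x]-x^\ast}{\sigma}\qquad\text{at }y=x^\ast+\sigma\xi .
  \label{eq:r}
\end{equation}
This expression is invariant under translation, so we take $m^\ast=0$ and
$x^\ast=h\nu$.  Until Step~5, $y=x^\ast+w$ with $w\in\R^N$ arbitrary, and
$\ell:=\sigma+|w|$.

\paragraph{Step 2: the projection recovers the clean point.}
For $x\in\M$ let $P(x)$ be the orthogonal projector onto $T_x\M$, which is
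$C^3$ in $x$, and put
\[
  g:=P(x)(x-y).
\]
The vector $y+g-x=(I-P(x))(y-x)$ is normal at $x$ and no longer than $y-x$.
By (T),
\begin{equation}
  x=\pi(y+g)\qquad\text{whenever }|x-y|<\tau .
  \label{eq:key}
\end{equation}

This already determines $A:=\D\pi(x^\ast)$.  By (T), $\pi(x^\ast+v)=0$ for
small $v\perp T$, so $A=AP_T$.  At $y=x^\ast$ we have
$g=P(x)x+h(\tilde\nu(x)-\nu)$, where $\tilde\nu(x):=(I-P(x))\nu$ is a normal
field extending $\nu$.  Differentiating Eq.~\eqref{eq:key} at $x=0$ along
$u\in T$ gives
\[
  u=A(u+h\,\D_u\tilde\nu)=A(I+hW_\nu)u .
\]
Hence $I+hW_\nu$ is invertible on $T$, and Eq.~\eqref{eq:dpi} holds.

\paragraph{Step 3: bound one moment.}

\begin{lemma}[Concentration]
\label{lem:moment}
$\E_y|x|^3\lesssim\ell^3$ for all $w\in\R^N$ and $0<\sigma\le1$.
\end{lemma}

\begin{proof}
By (T), $|x-a\nu|^2\ge a^2$ for $x\in\M$ and $|a|<\tau$.  Letting
$a\to\pm\tau$ gives $2|\langle x,\nu\rangle|\le|x|^2/\tau$.  The posterior
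density is proportional to $\varphi\,e^{-U/2\sigma^2}$, where
\[
  U(x):=|x-y|^2-|y|^2=|x|^2-2h\langle x,\nu\rangle-2\langle x,w\rangle .
\]
With $c:=(1-\varrho/\tau)/2$ we therefore have
\[
  U\ge2c|x|^2-2|x|\ell\ge c|x|^2-\ell^2/c\quad\text{on }\M,
  \qquad
  U\le2\ell^2\quad\text{where }|x|\le\sigma .
\]
By (H2) and (V) the ball $|x|\le\sigma$ has prior mass $\gtrsim\sigma^d$.
So the posterior density is
\[
  \lesssim\sigma^{-d}\exp\Bigl(\frac{(2+1/c)\ell^2-c|x|^2}{2\sigma^2}\Bigr),
\]
and this is at most $\sigma^{-d}e^{-c|x|^2/4\sigma^2}$ once $|x|\ge L\ell$,
where $L^2:=2(2+1/c)/c$.  Summing over the shells
$(j-1)\sigma\le|x|<j\sigma$ with (V),
\[
  \E_y|x|^3\lesssim(L\ell)^3+\sigma^3\sum_{j\ge1}j^{d+3}e^{-c(j-1)^2/4}
  \lesssim\ell^3 .\qedhere
\]
\end{proof}

\paragraph{Step 4: average the identity.}
Let $B:=\frac12\D^2\pi(x^\ast)$, a symmetric bilinear map.

\begin{lemma}[Expansion of the denoiser]
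\label{lem:mean}
There is a vector $b$, independent of $w$ and $\sigma$, such that for all
$w\in\R^N$ and $0<\sigma\le1$,
\[
  \E_y[x]=Aw+B[w,w]+\sigma^2b+O(\ell^3).
\]
\end{lemma}

\begin{proof}
Fix a smooth cutoff $\chi$ that equals $1$ near $0$ and is supported in a
ball on which $\varphi\ge\varphi(0)/2$.  Define the $N\times N$ matrix
\[
  V_w(x):=\chi(x)\,\bigl(A+B[2w+g,\,\cdot\,]\bigr)P(x),
  \qquad\text{so that}\qquad
  V_w(x)(x-y)=\chi(x)\bigl(Ag+B[2w+g,g]\bigr).
\]
Put $s:=|x|+|w|$.  Since $P(0)x^\ast=0$, we have
$g=P(x)(x-w)-(P(x)-P(0))x^\ast=O(s)$.  We claim that for all $x\in\M$ and
$w\in\R^N$,
\begin{equation}
  x=Aw+B[w,w]+V_w(x)(x-y)+O(s^3).
  \label{eq:pointwise}
\end{equation}
If $s$ is below a small constant $s_0$, then $\chi(x)=1$ and
Eq.~\eqref{eq:key} reads $x=\pi(x^\ast+w+g)$.  The claim is then Taylor's
formula $x=A(w+g)+B[w+g,w+g]+O(s^3)$, which holds because the derivatives of
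$\pi$ up to order three are bounded on the closed tube of radius
$(\varrho+\tau)/2$.  If $s\ge s_0$, every term of Eq.~\eqref{eq:pointwise}
is $O(s+s^2)=O(s^3)$.

Each row $F$ of $V_w$ is a tangent vector field, because of the factor
$P(x)$.  Applying (D) to $\varphi\,e^{-|x-y|^2/2\sigma^2}F$ gives
\begin{equation}
  \E_y\bigl[V_w(x)(x-y)\bigr]=\sigma^2\,\E_y\bigl[\beta(x,w)\bigr],
  \qquad
  \beta:=\frac{\dv(\varphi V_w)}{\varphi},
  \label{eq:ibp}
\end{equation}
where the divergence is taken in $x$, row by row, and $\beta:=0$ off the
support of $\chi$.  Both $g$ and $V_w$ are affine in $w$, with coefficients
that are $C^3$ in $x$.  So $\beta$ is affine in $w$ with $C^1$ coefficients
on the compact manifold $\M$, and $\beta(x,w)=b+O(s)$ with $b:=\beta(0,0)$.
Averaging Eq.~\eqref{eq:pointwise} now yields
\[
  \E_y[x]=Aw+B[w,w]+\sigma^2b+O\bigl(\sigma^2\,\E_y[s]+\E_y[s^3]\bigr).
\]
Lemma~\ref{lem:moment} gives $\E_y[s^3]\lesssim\ell^3$, and hence
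$\E_y[s]\lesssim\ell$.
\end{proof}

\paragraph{Step 5: use parity.}
Lemma~\ref{lem:mean} holds for every $w$, so we may put $w=\sigma\xi$ in
Eq.~\eqref{eq:r}:
\begin{equation}
  r=\Bigl(\sigma b-\frac{h\nu}{\sigma}\Bigr)+A\xi+\sigma B[\xi,\xi]
    +O\bigl(\sigma^2(1+|\xi|)^3\bigr).
  \label{eq:rexp}
\end{equation}
The bracket is constant.  The next two terms are uncorrelated, since one is
odd in $\xi$ and the other even.  The last has $L^2$ norm $O(\sigma^2)$, so
by Cauchy--Schwarz
\[
  C_t(x^\ast)=AA^{\!\top}+\sigma^2\Cov\bigl(B[\xi,\xi]\bigr)+O(\sigma^2)
             =AA^{\!\top}+O(\sigma_t^2).
\]
As $W_\nu$ is symmetric, Eq.~\eqref{eq:dpi} gives
$AA^{\!\top}=(I+hW_\nu)^{-2}P_T$, whose eigenvalues on $T$ are
$(1+h\kappa_i)^{-2}$.  This proves Theorem~\ref{thm:main}.\qed

\section{Discussion and limitations}
\label{sec:discussion}

\paragraph{What has been removed.}
Both proofs use the Taylor polynomial of $\pi$ and Gaussian parity.  The
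original also needs Tweedie's formula for the score, a family of charts, an
anisotropic Gaussian integral, a Laplace remainder that is uniform in $C^1$,
far-field bounds for the density and its gradient, and an exceptional event
for the noise.  Here Eqs.~\eqref{eq:key} and~\eqref{eq:ibp} and
Lemma~\ref{lem:moment} replace all six.  The two equations are exact, and
the lemma needs the normalising constant only through a crude lower bound.
No error term is ever differentiated.

\paragraph{Scope.}
The order $\sigma_t^2$ cannot be improved (App.~\ref{app:circle}).  We have
not tracked the constant, which depends on the ambient dimension and
deteriorates as $\varrho\to\tau$ or $\varphi(m^\ast)\to0$.  Like the
original theorem, the result concerns the optimal denoiser and gives no
guarantee for a trained network.

\section{Conclusion}

The residual covariance follows the nearest-point projection because that
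projection recovers the clean point from the observation and the likelihood
score.  Averaging over the posterior turns the terms containing the score
into a constant shift and a cubic error, and this is all the theorem
requires.

\section*{Use of AI tools}
A language model produced the argument and the text.  No experiments were
run; the quadrature values quoted in App.~\ref{app:circle} are those of
\citet{ribas2026}.

\appendix

\section{Checking the shift and the remainder on the circle}
\label{app:circle}

This appendix is not used in the proof.  Let $\M$ be the unit circle with
uniform density, $\nu$ the outward normal and $e$ a unit tangent at
$m^\ast$, so that $\kappa_1=1$.  Measured from the centre, $\pi(y)=y/|y|$,
which gives
\[
  B[e,e]=-\frac{\nu}{2(1+h)^2},
  \qquad
  \langle\nu,B[w,w]\rangle=-\frac{\langle w,e\rangle^2}{2(1+h)^2}.
\]

\paragraph{The shift agrees with quadrature.}
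At $x=0$ and $w=0$ we have $g=0$ and $\D_eg=(1+h)e$.  The row-wise
divergence of $P$ is the curvature vector, which is normal and so is
annihilated by $A$.  Eq.~\eqref{eq:ibp} therefore gives
$b=(1+h)B[e,e]=-\nu/(2(1+h))$.  This is the value that \citet{ribas2026}
derive from a Laplace determinant, and at $h=0.15$ it matches their
quadrature value $-0.4348\,\nu$.

\paragraph{The order of the remainder is attained.}
Since $\nu^{\!\top}A=0$, Eq.~\eqref{eq:rexp} gives
\[
  \nu^{\!\top}C_t(x^\ast)\,\nu
  =\sigma^2\operatorname{Var}\langle\nu,B[\xi,\xi]\rangle+O(\sigma^3)
  =\frac{\sigma^2}{2(1+h)^4}+O(\sigma^3).
\]
The leading term of Eq.~\eqref{eq:main} vanishes in the direction $\nu$, so
its remainder is not $o(\sigma_t^2)$.

\end{document}
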